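\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\VMO}{\mathrm{VMO}}
\newcommand{\Lm}{L_2^{0-}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\textbf{Existence and uniqueness in the robust extrapolation problem for stochastic sequences with stationary increments}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Minimax estimation of the functionals $A\xi=\sum_{k\ge0}a(k)\xi(k)$ and $A_N\xi=\sum_{k=0}^Na(k)\xi(k)$ from the past of a sequence with stationary $n$th increments is studied. The known theorems describe a least favorable spectral density on the assumption that certain equations can be solved. Here a necessary and sufficient condition for solvability is found. Every convex class of densities that is bounded in $L^1$ and closed in measure contains a least favorable density if and only if the symbol of the functional has vanishing mean oscillation. The same condition is equivalent to uniqueness of the minimax estimate in every nondegenerate bounded convex class. Unconditional solutions follow for the power, band and $L^1$-neighborhood classes. For the class with prescribed moments, the minimax error of $A_N\xi$ is shown to be the value of a finite semidefinite program. In that class a least favorable density exists for all coefficients outside a proper algebraic set, but not for all coefficients.

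\medskip
\noindent\textbf{Keywords:} Stationary increments; Minimax-robust estimate; Least favorable spectral density; Hankel operator; Vanishing mean oscillation.

\medskip
\noindent\textbf{Mathematics Subject Classification:} Primary: 60G25, 60G10, 60G35, Secondary: 62M20, 47B35

\section{Introduction}

The spectral theory of processes with stationary $n$th increments goes back to Yaglom (1955). When the spectral density is given, their extrapolation reduces to the Kolmogorov--Wiener theory of stationary processes. When only a class of densities is given, one looks for an estimate whose largest error over the class is smallest.

Grenander (1957) solved this game for stationary processes of bounded power. For prediction one step ahead, Hosoya (1978) treated the contamination model, and Franke (1985) proved the existence of a least favorable density and a minimax predictor for a wide family of convex classes. In the one-step problem the error is an explicit function of $\int\log f$, which is no longer true for other functionals. General causal problems, including prediction several steps ahead, were considered by Franke and Poor (1984) and by Vastola and Poor (1984). The latter paper reduces them, under regularity conditions, to the search for least favorable spectra. Kassam and Poor (1985) survey this work.

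Luz and Moklyachuk (2013), cited below as [LM], studied the functionals
\[
A\xi=\sum_{k=0}^\infty a(k)\xi(k),\qquad A_N\xi=\sum_{k=0}^N a(k)\xi(k)
\]
of a sequence with stationary $n$th increments observed at the times $-1,-2,\dots$. They rewrite $A\xi$ as a functional of the increments, with coefficients $b(k)$, and assume that
\begin{equation}\label{old}
\sum_{k\ge0}|b(k)|<\infty,\qquad \sum_{k\ge0}(k+1)|b(k)|^2<\infty .
\end{equation}
Their Theorems 5.1--8.2 describe least favorable densities in four classes $D_0$, $D_M$, $D_v^u$, $D_\varepsilon$. These theorems are conditional. They require an eigenvalue equation or an implicit nonlinear equation to have a suitable solution, and the saddle point requires the resulting estimate to be defined on the whole class. The same method is used in the survey by Moklyachuk (2015) and in the later work of Luz and Moklyachuk (2020, 2022) on seasonal, vector and noisy models.

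In this article we decide when the problem has a solution. The main result, Theorem \ref{main}, states that three properties are equivalent: the symbol $\sum b(k)e^{i\lambda k}$ belongs to $\VMO$; a least favorable density exists in every bounded convex class closed in measure; the minimax estimate is unique in every nondegenerate bounded convex class. Thus the solvability hypotheses are removed, the special classes are replaced by general ones, and \eqref{old} is replaced by the optimal condition. Theorem \ref{uniq} adds that in each closed class the least favorable density is unique for almost every functional $A_N\xi$. Sections 5--8 treat the four classes of [LM]. The class $D_M$ is not closed in measure. We compute its minimax error and show that it contains a least favorable density generically, but not always. Section 9 extends the existence theorem to vector sequences observed with noise.

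Several of our tools are borrowed. Lemma \ref{game} is a minimax argument of a standard kind. Koml\'os's theorem replaces compactness much as it does in utility maximization (compare Kramkov and Schachermayer (1999)). Damping by outer functions is a familiar device of Hardy space theory. Continuity properties of prediction errors were studied by Klotz and Frank (2021). Section 5 is essentially Grenander's solution combined with the theory of Adamyan, Arov and Krein (1968), and is included because later sections use it. The form of the equations for the four classes is due to [LM] and its predecessors. To our knowledge, the equivalence in Theorem \ref{main}, Theorems \ref{uniq}, \ref{finite} and \ref{noise}, and Example \ref{counter} are new, even for stationary sequences.

\section{Stationary increment sequences. Spectral representation}

The $n$th increment of $\xi$ with step $\mu\ge1$ is $\xi^{(n)}(m,\mu)=\sum_{l=0}^n(-1)^l\binom nl\xi(m-l\mu)$. We take the increments to be centered and stationary, with representation (Yaglom (1955), [LM])
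\[
\xi^{(n)}(m,\mu)=\int_{-\pi}^{\pi}e^{i\lambda m}\frac{(1-e^{-i\lambda\mu})^n}{(i\lambda)^n}\,dZ(\lambda),\qquad
\mathsf E|dZ(\lambda)|^2=f(\lambda)\frac{d\lambda}{2\pi}.
\]
The stationary case $n=0$ is allowed. A \emph{density} is any nonnegative integrable function, and it is \emph{regular} if $\log f$ is integrable.

We put $z=e^{-i\lambda}$ and write $\int\psi$ for $\frac1{2\pi}\int_{-\pi}^\pi\psi\,d\lambda$. The norm of $L^2$ is $\|\cdot\|$, and $H^p$ are the Hardy spaces in the variable $z$. The canonical factorization of a regular density is $f=|\Phi_f|^2$, where $\Phi_f\in H^2$ is outer and $\Phi_f(0)>0$. The sequence $\xi^{(n)}(m,1)$ has spectral density $\kappa f$, where
\[
\kappa=|1-z|^{2n}\lambda^{-2n},\qquad (2/\pi)^{2n}\le\kappa\le1 .
\]
Put $w=\Phi_\kappa=\sum w_lz^l$. Then $w^{\pm1}\in H^\infty$ and the $w_l$ are real.

Let $\cP$ be the linear span of $z,z^2,\dots$, and let $\Lm(f)$ be its closure in $L^2(f)$. Let $P_-$ be the orthogonal projection of $L^2$ onto $L^2\ominus zH^2$. We use the following classical facts. The first three can be found in Hoffman (1962), Garnett (2007) and Peller (2003).

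\begin{itemize}
\item[(F1)] The Smirnov class $\cN$ is an algebra containing all $H^p$ and the reciprocals of outer functions, and $\cN\cap L^p=H^p$. A nonzero element of $\cN$ is nonzero almost everywhere.

\item[(F2)] (Szeg\H o, Kolmogorov, Krein, Beurling.) If $f$ is regular, then $\Lm(f)=\Phi_f^{-1}zH^2=z\cN\cap L^2(f)$. Otherwise $\Lm(f)=L^2(f)$. In both cases
\begin{equation}\label{smirnov}
z\cN\cap L^2(f)\subset\Lm(f).
\end{equation}
If a finite measure $F$ has density $f$ and singular part $\sigma$, the closure of $\cP$ in $L^2(F)$ is $\Lm(f)\oplus L^2(\sigma)$.

\item[(F3)] (Nehari, Hartman, Sarason.) For $\psi\in L^\infty$, the Hankel operator $\Gamma_\psi\varphi=P_-(\psi\varphi)$ on $H^2$ has norm $\operatorname{dist}_{L^\infty}(\psi,zH^\infty)$. Let $\Pi_a=(1-|a|^2)/|z-a|^2$ and $\psi(a)=\int\psi\Pi_a$ for $|a|<1$. A bounded $\psi$ has vanishing mean oscillation, $\psi\in\VMO$, if and only if
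\[
\int|\psi-\psi(a)|^2\,\Pi_a\to0\quad\text{as }|a|\to1 .
\]
The space $\VMO\cap L^\infty$ is an algebra containing the continuous functions. If $\bar\psi\in H^\infty$, then $\Gamma_\psi$ is compact if and only if $\psi\in\VMO$.

\item[(F4)] (Koml\'os (1967).) A bounded sequence in $L^1$ has a subsequence such that the arithmetic means of each further subsequence converge almost everywhere to one integrable function.
\end{itemize}

\section{Hilbert space projection method}

We specify the functional by its \emph{symbol} $B=\sum_{k\ge0}b(k)z^{-k}$. The symbol is related to the coefficients $a(k)$ by
\[
(1-z)^nB=\sum_{k\ge0}a(k)z^{-k}+V(z),\qquad V(z)=\sum_{k=1}^nV_kz^k .
\]
As in [LM], $A\xi=B\xi-V\xi$, where $V\xi=\sum_{k=1}^nV_k\xi(-k)$ is observed and
\[
B\xi=\sum_{k\ge0}b(k)\xi^{(n)}(k,1):=\int_{-\pi}^\pi B\,\frac{(1-z)^n}{(i\lambda)^n}\,dZ(\lambda).
\]
This integral exists for every density exactly when $B$ is bounded. \emph{Throughout the article $B$ is bounded and not identically zero.} The functional $A_N\xi$ corresponds to $b(k)=0$ for $k>N$.

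The estimate with spectral characteristic $h\in\Lm(f)$ and its mean square error are
\[
\hat A\xi=\int_{-\pi}^\pi h\,\frac{(1-z)^n}{(i\lambda)^n}\,dZ(\lambda)-V\xi,\qquad
\Delta(h;f)=\int|B-h|^2\kappa f .
\]
Let $h(f)$ be the optimal characteristic and put $\Delta(f)=\Delta(h(f);f)=\inf_{h\in\cP}\Delta(h;f)$. As an infimum of positive linear functionals, $\Delta(f)$ is concave, nondecreasing and positively homogeneous. By (F2) it vanishes when $f$ is not regular.

Put $\Gamma=\Gamma_{Bw}$. In the bases $z^k$ and $z^{-j}$ its matrix is $(\beta(j+k))_{j,k\ge0}$, where $\beta(k)=\sum_{l\ge0}b(k+l)w_l$. For $A_N\xi$, the vectors $a,b,\beta\in\mathbb C^{N+1}$ are related by invertible real triangular matrices.

Let $f$ be regular. Multiplication by $w\Phi_f$ maps $L^2(\kappa f)$ isometrically onto $L^2$, and it maps $\Lm(f)$ onto $zH^2$. Hence $(B-h(f))w\Phi_f=\Gamma\Phi_f$. If this function were zero, $B$ would lie in $z\cN\cap L^\infty=zH^\infty$, which forces $B=0$. Its conjugate lies in $H^2$, so it is nonzero almost everywhere. This gives the following form of Theorem 3.2 of [LM].

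\begin{lem}\label{proj}
Let $f$ be regular and $r_f=\Gamma\Phi_f$. Then $r_f\ne0$ almost everywhere, and
\begin{equation}\label{opt}
h(f)=B-\frac{r_f}{w\Phi_f},\qquad \Delta(f)=\|r_f\|^2,\qquad
G_f:=\overline{(B-h(f))}\,\kappa f=\overline{r_f}\,w\Phi_f\in H^1 .
\end{equation}
\end{lem}

\begin{rem}\rm
Nothing is lost by using step $1$. Let $B_\mu$ be the symbol for step $\mu$ and let $S=(1+z+\dots+z^{\mu-1})^n$. Then $B=P_-(B_\mu S)$ and $B_\mu S-B\in\cP$. The space $S\cP$ is dense in $\Lm(f)$, because $S(z)/S(tz)\to1$ boundedly almost everywhere as $t\uparrow1$. So all steps give the same estimates. The matrix of $\Gamma$ is the one denoted by $D^\mu AW^\mu$ in [LM].
\end{rem}

\section{Minimax-robust method. Existence and uniqueness}

\begin{dfn}
A class $D$ of densities is called standard if it is convex, is bounded in $L^1$ and contains a regular density. Its closure under convergence in measure is denoted by $\overline D$. The class is called closed if $D=\overline D$.
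\end{dfn}

The requirement of a regular density excludes only the case in which $\Delta$ vanishes on $D$. By Fatou's lemma, $\overline D$ is standard whenever $D$ is. For a standard class put
\[
\nu(D)=\sup_{f\in D}\Delta(f)\in(0,\infty),\qquad H_D=\bigcap_{f\in D}\Lm(f).
\]

\begin{dfn}
A density $f^0\in D$ is least favorable if $\Delta(f^0)=\nu(D)$. A characteristic $h^0\in H_D$ is minimax if it minimizes $\sup_{f\in D}\Delta(h;f)$ over $h\in H_D$.
\end{dfn}

\noindent\emph{The value of the game.} Let $D$ be standard, write $\nu=\nu(D)$, and fix a regular $f_*\in D$. For $f\in D$ put
\[
K(f)=\{h\in\Lm(f+f_*):\ \Delta(h;f)\le\nu,\ \Delta(h;f_*)\le\nu\}.
\]
This set is closed, bounded and convex in $L^2(f+f_*)$. Since $f_*>0$ almost everywhere, that space embeds continuously and injectively in $L^2(f_*)$. Thus all the $K(f)$ are weakly compact subsets of $L^2(f_*)$.

Take $f_1=f_*$ and any $f_2,\dots,f_m\in D$. The set
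\[
\{x\in\mathbb R^m:\ \text{for some }h\in\cP,\ x_j\ge\Delta(h;f_j)\text{ for all }j\}
\]
is convex. Suppose that it misses $\{x:\max_jx_j<\nu+\delta\}$ for some $\delta>0$. Separation gives a probability vector $(t_j)$ with $\sum t_j\Delta(h;f_j)\ge\nu+\delta$ for all $h\in\cP$. Then $\Delta(\sum t_jf_j)>\nu$, which is impossible.

Hence there are $h_k\in\cP$ with $\max_j\Delta(h_k;f_j)\le\nu+1/k$. They are bounded in $L^2(\sum f_j)$, and any weak limit point belongs to $K(f_1)\cap\dots\cap K(f_m)$. By compactness, some $h^0$ belongs to all the $K(f)$. Then $h^0\in H_D$ and $\sup_D\Delta(h^0;f)\le\nu$. Every $h\in H_D$ has $\sup_D\Delta(h;f)\ge\nu$, so $h^0$ is minimax.

Now let $h^0$ be any minimax characteristic. It lies in $\Lm(f_*)\subset z\cN$. Fatou's lemma gives $\Delta(h^0;f)\le\nu$ for all $f\in\overline D$. By \eqref{smirnov} we get $h^0\in H_{\overline D}$, and so $\nu(\overline D)=\nu$. By the theorem of Pythagoras,
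\begin{equation}\label{stab}
\int|h^0-h(f)|^2\kappa f=\Delta(h^0;f)-\Delta(f)\le\nu(D)-\Delta(f),\qquad f\in\overline D .
\end{equation}
A least favorable density $f^0$ of $\overline D$ is regular, so \eqref{stab} gives $h^0=h(f^0)$ almost everywhere. By \eqref{opt} it then satisfies
\begin{equation}\label{crit}
\int\frac{|r_{f^0}|^2}{f^0}\,f\le\int|r_{f^0}|^2\qquad\text{for all }f\in D .
\end{equation}
Conversely, if a regular $f^0\in D$ satisfies \eqref{crit}, then $h(f^0)\in H_D$ by \eqref{smirnov}, and $\Delta(f)\le\Delta(h(f^0);f)\le\Delta(f^0)$ on $D$. We have proved the first lemma.

\begin{lem}\label{game}
Every standard class $D$ has a minimax characteristic, and its maximal error is $\nu(D)=\nu(\overline D)$. If $f^0$ is least favorable in $\overline D$, then $h(f^0)$ is the only minimax characteristic for $D$. A density $f^0\in D$ is least favorable if and only if it is regular and satisfies \eqref{crit}.
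\end{lem}

\noindent\emph{Semicontinuity of the error.} Let $B\in\VMO$. Suppose that $f_k\to f$ almost everywhere and $\sup_k\int f_k<\infty$. Mass may concentrate on small sets, so $\Delta(h;f_k)$ need not tend to $\Delta(h;f)$ for a fixed $h\in\cP$. We modify $h$ so that the concentrated mass contributes no error.

Let $O_k$ be the outer function with $O_k(0)>0$ and
\[
|O_k|^{-2}=\max\{1,\ f_k/(1+f)\}.
\]
The functions $\log|O_k|^{-2}$ tend to zero almost everywhere. They lie between $0$ and $\sqrt{f_k}$, so they are bounded in $L^2$ and therefore tend to zero in $L^1$. Thus $O_k(0)\to1$. Since $|O_k|\le1$,
\[
\|1-O_k\|^2\le2-2O_k(0)\to0 .
\]
Let $T_k$ be multiplication by $1-O_k$ on $H^2$. For $\varphi\in H^2$ we have $\|T_k^*\varphi\|\le\|(1-\overline{O_k})\varphi\|\to0$ by dominated convergence in measure. Since $\Gamma_B$ is compact,
\[
\|\Gamma_{B(1-O_k)}\|=\|\Gamma_BT_k\|=\|T_k^*\Gamma_B^*\|\to0 .
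\]
By Nehari's theorem there are functions $c_k$ with $\|c_k\|_\infty\to0$ and $B(1-O_k)-c_k\in zH^\infty$. For $h\in\cP$ put
\begin{equation}\label{damp}
h_k=hO_k+B(1-O_k)-c_k\in zH^\infty,\qquad\text{so that}\quad B-h_k=(B-h)O_k+c_k .
\end{equation}
Now $|O_k|^2f_k=\min\{f_k,1+f\}\to f$ in $L^1$, and $\int|c_k|^2\kappa f_k\to0$. Hence
\[
\Delta(f_k)\le\Delta(h_k;f_k)\to\Delta(h;f).
\]
Taking the infimum over $h\in\cP$ gives the second lemma.

\begin{lem}\label{usc}
Let $B\in\VMO$. If densities $f_k$ are bounded in $L^1$ and converge to $f$ almost everywhere, then $\limsup_k\Delta(f_k)\le\Delta(f)$.
\end{lem}

\noindent\emph{Symbols outside $\VMO$.} Let $B\notin\VMO$ and put $\psi=\bar zB$. Then $\psi\notin\VMO$ and $\bar\psi\in H^\infty$. By (F3) there are points $a_k\to\zeta$, with $|\zeta|=1$, such that
\[
\psi(a_k)\to\gamma\in\mathbb C,\qquad \delta_k:=\int|\psi-\psi(a_k)|^2\Pi_{a_k}\to\delta>0 .
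\]
Put $f_k=\Pi_{a_k}/\kappa$. For every polynomial $q$,
\[
\Delta(zq;f_k)=\int|\psi-q|^2\Pi_{a_k}=\delta_k+\int|q-\psi(a_k)|^2\Pi_{a_k}.
\]
Indeed, the cross term is the Poisson integral at $a_k$ of an $H^\infty$ function vanishing at $a_k$. It follows that $\Delta(f_k)=\delta_k$, and that $\Delta(zq;f_k)\to\delta$ whenever $q(\zeta)=\gamma$. Define
\[
h_1=\gamma z,\qquad h_2=z(\gamma+z-\zeta),\qquad
g_k=\frac k{k+1}\cdot\frac{\delta\,f_k}{\max_{i=1,2}\Delta(h_i;f_k)},
\]
and let
\[
D=\Big\{\sum_{k\ge1}t_kg_k:\ t_k\ge0,\ \sum_{k\ge1}t_k\le1\Big\}.
\]
This class is standard. To see that it is closed, take any sequence in $D$ and pass to a subsequence along which every coefficient $t_k$ converges. Since $g_k(z)\to0$ for each $z\ne\zeta$, this subsequence converges at every such $z$ to the element of $D$ with the limiting coefficients.

We have $\Delta(g_k)\to\delta$. On the other hand, every $f=\sum t_kg_k\in D$ satisfies
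\[
\Delta(f)\le\Delta(h_i;f)\le\delta\sum_kt_k\frac k{k+1}<\delta,\qquad i=1,2 .
\]
So $\nu(D)=\delta$ is not attained, and both $h_1$ and $h_2$ are minimax. This proves the third lemma.

\begin{lem}\label{sharp}
If $B\notin\VMO$, there is a closed standard class that has no least favorable density and has two different minimax characteristics.
\end{lem}

Finally, let $B\in\VMO$ and let $D$ be standard. Choose $f_k\in D$ with $\Delta(f_k)\to\nu(D)$. By (F4), the arithmetic means of a subsequence converge almost everywhere to some $f^0\in\overline D$. By concavity, the errors of these means also tend to $\nu(D)$. Lemma \ref{usc} gives $\Delta(f^0)\ge\nu(D)=\nu(\overline D)$, so $f^0$ is least favorable in $\overline D$. Together with Lemmas \ref{game} and \ref{sharp}, this proves our main result.

\begin{thm}\label{main}
Let the functional $A\xi$ have a bounded symbol $B\ne0$. The following statements are equivalent.
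\begin{itemize}
\item[(i)] $B\in\VMO$.
\item[(ii)] Every closed standard class contains a least favorable density.
\item[(iii)] Every standard class has exactly one minimax characteristic.
\end{itemize}
Suppose that they hold, and let $D$ be standard. Then the minimax characteristic is
\[
h^0=B-\frac{\Gamma\Phi_{f^0}}{w\Phi_{f^0}},
\]
where $f^0$ is any least favorable density of $\overline D$. It satisfies \eqref{stab} and the saddle point inequalities
\[
\Delta(h^0;f)\le\Delta(h^0;f^0)=\nu(D)\le\Delta(h;f^0),\qquad f\in\overline D,\quad h\in H_{\overline D}.
\]
The least favorable densities of $D$ are exactly the regular solutions $f^0\in D$ of \eqref{crit}.
\end{thm}

\begin{rem}\rm
The first condition in \eqref{old} already makes $B$ continuous. So (i) holds for all functionals considered in [LM], and in particular for every $A_N\xi$. It also holds for $b(k)=k^{-1}e^{ik\log k}$, $k\ge1$, since this series converges uniformly (Zygmund (1959), Chapter V, \S4). Both conditions in \eqref{old} fail for these coefficients.
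\end{rem}

\noindent\emph{Uniqueness of the least favorable density.} Let $f^0,f^1$ be least favorable in a standard class $D$. By Lemma \ref{game} they have the same error function $E=B-h^0$, and $E\ne0$ almost everywhere. By \eqref{opt},
\[
G_{f^0}-G_{f^1}=\overline E\kappa\,(f^0-f^1)\in H^1 .
\]
If $f^0=f^1$ on a set of positive measure, (F1) therefore gives $f^0=f^1$ almost everywhere.

Now fix $D$ and $N$, and regard $\Delta(f)$ and $\nu(D)$ as functions of $b\in\mathbb C^{N+1}$. The first is a nonnegative Hermitian form. Its differential in a direction $b'$ is
\[
2\re\sum_{k=0}^Nb'(k)\int z^{-k}G_f .
\]
The second is finite and convex, hence differentiable in the real sense almost everywhere. Let $b\ne0$ be a point of differentiability, and let $f^0,f^1$ be least favorable for this $b$. The nonnegative functions $\nu(D)-\Delta(f^i)$ vanish at $b$, so $\Delta(f^0)$ and $\Delta(f^1)$ have the same differential there. This means that $G_{f^0}-G_{f^1}\in z^{N+1}H^1$. Since $z^NE\in\cN$, we obtain
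\[
|E|^2\kappa\,(f^0-f^1)=E\,(G_{f^0}-G_{f^1})\in z\cN\cap L^1=zH^1 .
\]
A real function in $zH^1$ is zero, so $f^0=f^1$. For real $b$ and even densities the coefficients of $G_f$ are real, and the same proof works in $\mathbb R^{N+1}$. We arrive at the following result.

\begin{thm}\label{uniq}
Two least favorable densities of a standard class that agree on a set of positive measure are equal. For each closed standard class and each $N$, the functional $A_N\xi$ has exactly one least favorable density for almost every $a\in\mathbb C^{N+1}$. If the class consists of even densities, this also holds for almost every $a\in\mathbb R^{N+1}$.
\end{thm}

In Sections 5--8 we assume that $B\in\VMO$. For the class under discussion we write
\[
\omega=|B-h^0|^2\kappa .
\]
This function is finite and positive almost everywhere. Every least favorable density $f^0$ satisfies $\omega f^0=|r_{f^0}|^2$ and maximizes $\int\omega f$ over the class.

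\section{Least favorable spectral densities in the class $D_0$}

The class $D_0=\{f:\int f\le P_0\}$, with $P_0>0$, is standard and closed. Put $s=\|\Gamma\|$. By \eqref{opt}, $\Delta(f)\le s^2\int f$. For $\varphi\in H^2$ and $h\in\cP$ we have $\Gamma\varphi=P_-((B-h)w\varphi)$, so $\|\Gamma\varphi\|^2\le\Delta(|\varphi|^2)$. Therefore $\nu(D_0)=P_0s^2$, and the least favorable densities are exactly the functions
\begin{equation}\label{top}
f^0=|\varphi|^2,\qquad \varphi\in H^2,\quad\Gamma^*\Gamma\varphi=s^2\varphi,\quad\|\varphi\|^2=P_0 .
\end{equation}
Condition \eqref{crit} gives $\omega\le s^2$. Since $\int\omega f^0=P_0s^2$ and $f^0>0$, we have $\omega=s^2$.

Consider the conjugate-linear map $J\varphi=s^{-1}\overline{\Gamma\varphi}$ on $H^2$. The matrix of $\Gamma$ is symmetric, so $J^2=s^{-2}\Gamma^*\Gamma$. For $\Phi=\Phi_{f^0}$ we have $J^2\Phi=\Phi$ and $|J\Phi|=|\Phi|$. Hence $J\Phi=\theta\Phi$ with $\theta$ inner. If $\theta\not\equiv-1$, the function $\Phi+J\Phi=(1+\theta)\Phi$ is outer and fixed by $J$. If $\theta\equiv-1$, the same is true of $i\Phi$. Thus the extremal outer solution that Theorem 5.1 of [LM] postulates always exists, and we can state the following.

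\begin{thm}\label{power}
The minimax error in $D_0$ is $P_0\|\Gamma\|^2$, and the least favorable densities are given by \eqref{top}. The equation $\Gamma\varphi=\|\Gamma\|\bar\varphi$ has an outer solution with $\|\varphi\|^2=P_0$, and $|\varphi|^2$ is least favorable.
\end{thm}

\section{Least favorable spectral densities in the class $D_M$}

For a measure $F$ on the circle put $\rho(F)=(\int\cos m\lambda\,dF)_{m=0}^M$. A density $f$ is identified with the measure $f\,d\lambda/2\pi$. Let $\cT$ be the cone of nonnegative polynomials $p=\sum_{m=0}^Mp_m\cos m\lambda$, and write $\langle p,x\rangle=\sum p_mx_m$. The moment vectors of nonnegative measures form the cone
\[
\cC=\{x:\ \langle p,x\rangle\ge0\text{ for all }p\in\cT\}
\]
(Krein and Nudel'man (1977)). Its interior consists of the strictly positive sequences. These are exactly the moment vectors of nonzero densities, since the latter are strictly positive and form a dense convex subset of $\cC$.

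Fix a strictly positive $\rho$, and put
\[
D_M=\{f:\ \rho(f)=\rho\},\qquad \widetilde D_M=\{f:\ \rho-\rho(f)\in\cC\}.
\]
If $f\in\widetilde D_M$ and $0<t<1$, then $\rho-t\rho(f)$ is interior to $\cC$. Hence $tf+g\in D_M$ for some density $g$. Applied to a small constant $f$, this shows that both classes are standard. Since $\Delta(tf+g)\ge t\Delta(f)$, it also shows that they have the same value $\nu$, and therefore the same minimax characteristic. The class $\widetilde D_M$ is defined by the inequalities $\int pf\le\langle p,\rho\rangle$, $p\in\cT$, so it is closed by Fatou's lemma. By Theorem \ref{main} it contains a least favorable density $f^0$.

On the interior of $\cC$ define $\phi(x)=\sup\{\int\omega f:\rho(f)=x\}$. This function is nonnegative, superadditive and positively homogeneous, and $\phi(\rho)=\nu$. It is finite, because $t\phi(x)\le\nu$ whenever $\rho-tx$ is interior. So it has a supergradient $p$ at $\rho$. By homogeneity, $\langle p,\rho\rangle=\nu$ and $\phi(x)\le\langle p,x\rangle$ for all interior $x$. Thus $\int\omega f\le\int pf$ for every density, which means that $\omega\le p$. In particular $p\in\cT$.

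Let $\sigma\ge0$ be a measure with $\rho(\sigma)=\rho-\rho(f^0)$. Then
\[
\nu=\int\omega f^0\le\int pf^0=\nu-\int p\,d\sigma .
\]
Hence $\omega=p$, and $\sigma$ is carried by the zeros of $p$. So $f^0$ is a regular solution of the system
\begin{equation}\label{mom}
pf^0=|r_{f^0}|^2,\qquad p\in\cT,\qquad\rho-\rho(f^0)\in\cC,\qquad\langle p,\rho-\rho(f^0)\rangle=0 .
\end{equation}
Conversely, \eqref{mom} implies \eqref{crit} on $\widetilde D_M$, because $\int pf\le\langle p,\rho\rangle=\int pf^0$ there. This reasoning establishes the next theorem.

\begin{thm}\label{moment}
System \eqref{mom} has a solution with $f^0$ regular. All such solutions have the same $p$. The minimax error in $D_M$ is $\langle p,\rho\rangle$, and the minimax characteristic is $h(f^0)$. The least favorable densities of $D_M$ are the regular solutions with $\rho(f^0)=\rho$. If $p$ has no zeros, every regular solution has this property.
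\end{thm}

We turn to the functional $A_N\xi$. Put $L=\max\{M,N\}$.

\medskip
\noindent\emph{Computation of the minimax error.} For a matrix $X=(X_{jk})_{j,k=0}^L$ define
\[
\Sigma(X)_{jk}=\sum_{l=0}^{\min\{j,k\}}X_{j-l,k-l}.
\]
Consider the following semidefinite program in a Hermitian matrix $X$ and a Hermitian Toeplitz matrix $T=(t_{j-k})_{j,k=0}^L$:
\begin{equation}\label{sdp}
\begin{gathered}
\sum_{j,k=0}^N\beta(j)\overline{\beta(k)}\,\Sigma(X)_{jk}\to\max,\\
X\succeq0,\qquad \Sigma(X)\preceq T,\qquad \re t_m=\rho_m\quad(0\le m\le M).
\end{gathered}
\end{equation}
For $X$ of rank one, the inequality $\Sigma(X)\preceq T$ is the known consistency condition between impulse response and covariance data (Mullis and Roberts (1976)). We show that admitting all ranks gives exactly the value $\nu$.

Take $f^0$ and $\sigma$ as above, and write $\Phi_{f^0}=\sum\varphi(k)z^k$. Let $X_{jk}=\varphi(j)\overline{\varphi(k)}$, and let $T$ be the Gram matrix of $1,z^{-1},\dots,z^{-L}$ with respect to $f^0+\sigma$. Then $\Sigma(X)$ is the Gram matrix of the functions $P_-(z^{-j}\Phi_{f^0})$. So this pair is feasible, and its objective value is $\|\Gamma\Phi_{f^0}\|^2=\nu$.

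For the opposite inequality we use the isometry construction of realization theory. Let $(X,T)$ be feasible. Write $X$ and $T-\Sigma(X)$ as the Gram matrices of vectors $u_0,\dots,u_L$ and $y_0,\dots,y_L$ in $Y=\mathbb C^{L+1}$. Since $T$ is Toeplitz,
\[
(y_j,y_k)=(y_{j+1},y_{k+1})+(u_{j+1},u_{k+1}),\qquad 0\le j,k<L .
\]
Hence there is an isometry $W:Y\to Y\oplus Y$ with $Wy_j=(y_{j+1},u_{j+1})$ for $j<L$. On $Y\oplus Y\oplus\cdots$ define the isometry
\[
\mathcal S(e_0,e_1,e_2,\dots)=(We_0,e_1,e_2,\dots),
\]
where $We_0$ occupies two coordinates. Extend $\mathcal S$ to a unitary operator $\mathcal U$ on a larger space. Put $x_0=(y_0,u_0,0,\dots)$ and $x_k=\mathcal U^kx_0$ for $k\in\mathbb Z$. Then
\[
x_k=(y_k,u_k,u_{k-1},\dots,u_0,0,\dots),\qquad 0\le k\le L,
\]
and these vectors have Gram matrix $T$. Let $F$ be the spectral measure defined by $(x_j,x_k)=\int z^{k-j}dF$. Then $\rho(F)=\rho$, so the density $f$ of its absolutely continuous part lies in $\widetilde D_M$.

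Let $K$ be the subspace $\{e_0=0\}$ of $Y\oplus Y\oplus\cdots$. For $k\ge1$ the first two coordinates vanish on $\mathcal S^kK$. Thus $x_0\perp\mathcal S^kK$, that is, $x_{-k}\perp K$. The projections of $x_0,\dots,x_L$ onto $K$ have Gram matrix $\Sigma(X)$. Therefore the objective in \eqref{sdp} is at most the squared distance from $\sum\beta(k)x_k$ to the span of $x_{-1},x_{-2},\dots$. By (F2) this squared distance is $\|\Gamma\Phi_f\|^2$ if $f$ is regular and $0$ otherwise. So it equals $\Delta(f)\le\nu$, as required.

\medskip
\noindent\emph{Generic existence in $D_M$.} Let $f^0$ be least favorable in $\widetilde D_M$, with $\Phi_{f^0}=\sum\varphi(k)z^k$. Then $r=r_{f^0}=\sum_{j=0}^Nr(j)z^{-j}$, where
\begin{equation}\label{tri}
r(j)=\sum_{k=0}^{N-j}\beta(j+k)\varphi(k).
\end{equation}
The function $f^0=|r|^2/p$ is rational and integrable, hence continuous. So every zero of $p$ is a zero of $r$. By the Fej\'er--Riesz theorem, $\Phi_{f^0}=U/Q$ for polynomials with $\deg U\le N$, $\deg Q\le M$, $U(0)>0$ and $Q(0)=1$. Here $U$ has no zeros in $|z|<1$ and $Q$ has none in $|z|\le1$.

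Keep $\rho$ fixed. Let $\Omega\subset\mathbb C^{N+1}\times\mathbb C^{N+1}$ be the set of all pairs $(r,\beta)$, $\beta\ne0$, that arise in this way. We claim that $\Omega$ is the graph of a semialgebraic map $r\mapsto\beta$.

Suppose that $(r,\beta^0)$ and $(r,\beta^1)$ arise from $f^0$ and $f^1$. Adding the two inequalities \eqref{crit} gives
\[
\int|r|^2\Big(\frac{f^0}{f^1}+\frac{f^1}{f^0}-2\Big)\le0 .
\]
Hence $f^0=f^1$, and the triangular system \eqref{tri} gives $\beta^0=\beta^1$. This step parallels the fact that the numerator determines the solution in rational covariance extension (Byrnes, Gusev and Lindquist (2001)).

Next write $f^0=f_++\overline{f_+}$ with $f_+\in H^2$. The function
\[
\tau=Qf_+=U\overline U/\overline Q-Q\overline{f_+}
\]
lies in $H^2$ and has no Fourier coefficients of index greater than $L$. So it is a polynomial of degree at most $L$, and $|U|^2=2\re(\tau\overline Q)$ on the circle. Conversely, this identity implies $|U/Q|^2=2\re(\tau/Q)$. Thus $\rho(f^0)$ and $\varphi(0),\dots,\varphi(N)$ are polynomials in the real and imaginary parts of the coefficients of $U,Q,\tau$. Membership in $\Omega$ is equivalent to the existence of $U,Q,\tau,p$ satisfying the conditions just listed together with \eqref{mom} and \eqref{tri}. This is a first-order statement over the reals, so $\Omega$ is semialgebraic by the Tarski--Seidenberg theorem. The claim is proved.

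The vectors $r$ having a zero on the circle form a semialgebraic set. It has empty interior, as one sees by replacing a nonzero $r(z)$ with $r(tz)$ for $t$ near $1$. Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure (Bochnak, Coste and Roy (1998), \S2.8). So the corresponding vectors $\beta$ lie in a proper real algebraic subset of $\mathbb C^{N+1}$. For every other nonzero $\beta$, the function $r$ has no zeros on the circle, and then $p$ and $f^0$ have none.

If $\beta$ is real, then $\frac12(f^0(\lambda)+f^0(-\lambda))$ is least favorable by symmetry and concavity, and its vector $r$ is real. The same dimension count therefore applies to the real points of $\Omega$. Combining these arguments with Theorem \ref{moment} gives the following.

\begin{thm}\label{finite}
Let $\rho$ be strictly positive. For every functional $A_N\xi$, the minimax error in $D_M$ equals the maximum in \eqref{sdp}. For all $a$ outside a proper real algebraic subset of $\mathbb C^{N+1}$, the class $D_M$ contains a strictly positive least favorable density $|U/Q|^2$ with $\deg U\le N$ and $\deg Q\le M$. The same holds with $\mathbb R^{N+1}$ in place of $\mathbb C^{N+1}$.
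\end{thm}

For $N=0$ the function $r$ is a nonzero constant, and we recover the autoregressive density of maximal entropy. For all $M,N\ge1$, exceptions do occur.

\begin{exm}\label{counter}\rm
Let $M,N\ge1$ and put
\[
\Phi=(2+z)^{N-1},\qquad R=(1+z)(1+2z)^{N-1},\qquad r=z^{-N}R,\qquad f^0=|\Phi|^2 .
\]
Solve \eqref{tri} for $\beta$. This gives a real functional $A_N\xi$ with $r_{f^0}=r$. Let $\sigma$ be any positive mass at $z=-1$, and let $\rho=\rho(f^0+\sigma)$. Then \eqref{mom} holds with $p=2+2\cos\lambda$.

Let $f$ be any least favorable density of $\widetilde D_M$. From $h(f)=h(f^0)$ we get
\[
z^Nr_f/R=\Phi_f/\Phi\in H^2 .
\]
The numerator $z^Nr_f$ is a polynomial of degree at most $N$, and all $N$ zeros of $R$ lie in the closed disk. A rational function in $H^2$ has no poles there, so the quotient is constant. Since $\Delta(f)=\Delta(f^0)$, we have $f=f^0$. But $f^0\notin D_M$. Hence \emph{$D_M$ contains no least favorable density}, and neither conclusion of Theorem 6.2 of [LM] can hold for these data. The minimax characteristic still exists and equals $h(f^0)$.

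For $M=N=1$ all exceptions can be listed. If $D_1$ has no least favorable density, then $p$ has a zero. So $p$ is a multiple of $|1+\epsilon z|^2$ with $\epsilon=\pm1$, and $r$ is a multiple of $\bar z+\epsilon$. Then $f^0$ is constant, $\beta(0)=\epsilon\beta(1)$, and $\sigma$ is a positive mass at $z=-\epsilon$. Consequently
\[
\rho_1\ne0,\qquad\beta(0)=-\operatorname{sign}(\rho_1)\,\beta(1).
\]
Conversely, under these conditions the preceding argument applies with $f^0=\rho_0-|\rho_1|$, and $D_1$ has no least favorable density.
\end{exm}

\section{Least favorable spectral densities in the class $D_v^u$}

Let $v$ be a density and let $u\ge v$ be measurable, with infinite values allowed. Consider
\[
D_v^u=\Big\{f:\ v\le f\le u,\ \int f\le P_0\Big\}.
\]
We assume that $\int v<P_0<\int u$ and that $\log\min\{u,1\}$ is integrable. In the remaining cases the class has at most one element, or $u$ is least favorable, or all errors vanish. The class is closed. It contains the regular density $\max\{v,t\min\{u,1\}\}$ for small $t>0$, so Theorem \ref{main} provides a least favorable $f^0$.

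The set $\{f^0<u\}$ has positive measure. If $\int f^0<P_0$, adding mass on this set would increase $\int\omega f$. Hence $\int f^0=P_0$, and $\{f^0>v\}$ also has positive measure. Moving mass from the second set to the first cannot increase $\int\omega f$ either. So there is a number $\alpha$ with
\[
0<\operatorname*{ess\,sup}_{\{f^0<u\}}\omega\le\alpha\le\operatorname*{ess\,inf}_{\{f^0>v\}}\omega<\infty .
\]
Since $\omega=|r_{f^0}|^2/f^0$, putting $c=1/\alpha$ gives
\begin{equation}\label{band}
f^0=\max\big\{v,\ \min\{u,\ c\,|\Gamma\Phi_{f^0}|^2\}\big\},\qquad\int f^0=P_0 .
\end{equation}
Conversely, let a regular $f^0$ satisfy \eqref{band} with some $c=1/\alpha>0$. Then for every $f\in D_v^u$,
\begin{equation}\label{slack}
\big(|r_{f^0}|^2/f^0-\alpha\big)(f-f^0)\le0\quad\text{almost everywhere},
\end{equation}
and integration yields \eqref{crit}.

If $f$ is a second least favorable density, the left side of \eqref{slack} has integral zero. So $f=f^0$ on $\{\omega\ne\alpha\}$. If this set has positive measure, then $f=f^0$ by Theorem \ref{uniq}. If it is null, \eqref{crit} holds on all of $D_0$, so that $\nu(D_v^u)=\nu(D_0)$. This gives a complete description.

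\begin{thm}\label{bandthm}
System \eqref{band} has a solution with $f^0$ regular and $c>0$. Such solutions are exactly the least favorable densities of $D_v^u$, and each gives the minimax characteristic $h(f^0)$. If some of the densities \eqref{top} lie between $v$ and $u$, they are all the solutions. Otherwise the density $f^0$ is unique.
\end{thm}

\section{Least favorable spectral densities in the class $D_\varepsilon$}

Let $v$ be any density, not necessarily bounded, and let $\varepsilon>0$. The class
\[
D_\varepsilon=\Big\{f:\ \int|f-v|\le\varepsilon\Big\}
\]
contains $v+\varepsilon$, so it is standard, and it is closed by Fatou's lemma. It therefore has a least favorable density $f^0$. Since $\max\{f^0,v\}\in D_\varepsilon$ and $\omega>0$, every such density satisfies $f^0\ge v$. The elements of $D_\varepsilon$ lying above $v$ form the class $D_v^\infty$ with $P_0=\varepsilon+\int v$. The two classes thus have the same least favorable densities, and Theorem \ref{bandthm} yields the following.

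\begin{thm}
Put $P_0=\varepsilon+\int v$. The system
\[
f^0=\max\{v,\ c\,|\Gamma\Phi_{f^0}|^2\},\qquad\int f^0=P_0,\qquad c>0,
\]
has a regular solution. Its regular solutions are exactly the least favorable densities of $D_\varepsilon$, and each gives the minimax characteristic $h(f^0)$. If some of the densities \eqref{top} lie above $v$, they are all the solutions. Otherwise the density $f^0$ is unique.
\end{thm}

\section{Least favorable spectral densities for observations with noise}

Let $\xi$ take values in $\mathbb C^d$, and suppose that $\xi+\eta$ is observed at negative times. The noise $\eta$ is stationary and uncorrelated with $\xi$. The densities $f$ of $\xi$ and $g$ of $\eta$ are now nonnegative definite matrices, and $B,V,h$ are rows. As in Luz and Moklyachuk (2022), an estimate applies $h$ to the increments of $\xi+\eta$ and subtracts $V(\xi+\eta)$. With the notation $\|x\|_g^2=\int xgx^*$ and $\chi=(1-z)^n$, its error is
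\[
\Delta(h;f,g)=\|B-h\|_{\kappa f}^2+\|V-\chi h\|_g^2 .
\]
Here $h$ ranges over the closure $\Lm(y)$ of $\cP^d$ in $L^2(y)$, where $y=\kappa f+|\chi|^2g$. Let $\Delta(f,g)$ be the minimal error.

Let $D$ be a convex set of pairs $(f,g)$, bounded in $L^1$, containing a pair for which $y=y_*$ is positive definite almost everywhere. Put $\nu=\sup_D\Delta(f,g)$ and $H_D=\bigcap_D\Lm(y)$. The error is linear in $(f,g)$, and it is convex and continuous in $h\in L^2(y)$. Its sublevel sets are bounded, because
\[
\|h\|_y\le\Delta(h;f,g)^{1/2}+\Delta(0;f,g)^{1/2}.
\]
Also $L^2(y+y_*)$ embeds continuously and injectively in $L^2(y_*)$. These are the only properties used for the sets $K(f)$ in Section 4. Hence some $h^0\in H_D$ satisfies $\Delta(h^0;f,g)\le\nu$ on $D$.

Assume in addition that the entries of $B$ are in $\VMO$ and that the functions $\tr g$, $(f,g)\in D$, are uniformly integrable. Let pairs $(f_k,g_k)\in D$ converge to $(f,g)$ almost everywhere. Take scalar outer functions with $O_k(0)>0$ and
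\[
|O_k|^{-2}=\max\{1,\ \tr f_k/(1+\tr f)\}.
\]
For $h\in\cP^d$ define $h_k$ by \eqref{damp}, entry by entry. Its entries lie in $zH^\infty$, so $h_k$ belongs to every $\Lm(y)$ by bounded convergence of Fej\'er means.

The matrices $|O_k|^2f_k$ tend to $f$ almost everywhere and have trace at most $1+\tr f$. Together with $\|c_k\|_\infty\to0$, this gives $\|B-h_k\|_{\kappa f_k}\to\|B-h\|_{\kappa f}$. The rows $h_k$ are uniformly bounded and tend to $h$ in measure, so Vitali's theorem gives $\|V-\chi h_k\|_{g_k}\to\|V-\chi h\|_g$. Consequently
\[
\limsup_k\Delta(f_k,g_k)\le\Delta(f,g).
\]
Now apply (F4) successively to the entries of a maximizing sequence. By concavity, the resulting means still form a maximizing sequence. If $D$ is closed in measure, their limit is a pair in $D$ with error $\nu$. This completes the proof of the last theorem.

\begin{thm}\label{noise}
Let the entries of $B$ belong to $\VMO\cap L^\infty$. Let $D$ be a convex set of pairs $(f,g)$ that is bounded in $L^1$ and closed in measure. Suppose that the functions $\tr g$ are uniformly integrable, and that $f+g$ is positive definite almost everywhere for some pair in $D$. Then there are $(f^0,g^0)\in D$ and $h^0\in H_D$ such that
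\[
\Delta(h^0;f,g)\le\Delta(h^0;f^0,g^0)\le\Delta(h;f^0,g^0),\qquad(f,g)\in D,\quad h\in H_D .
\]
\end{thm}

For example, the theorem applies to a signal of bounded power in noise from a band with an integrable upper bound.

\section{Conclusions}

Among functionals with bounded symbol, vanishing mean oscillation is exactly the condition under which the robust extrapolation problem has a saddle point in every closed standard class. It is also exactly the condition under which the minimax estimate is unique in every standard class. Under this condition the equations for $D_0$, $D_v^u$ and $D_\varepsilon$ are always solvable, and they characterize the least favorable densities.

In the class $D_M$ the minimax estimate exists and is unique, and for $A_N\xi$ its error is the value of a semidefinite program with matrices of order $\max\{M,N\}+1$. The worst spectrum may need spectral lines, in which case no least favorable density exists. For fixed moments this happens only on a proper algebraic set of coefficients.

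\end{document}
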